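# On the Skajaa–Ye Algorithm Without Corrector Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Papp and Yıldız showed that the homogeneous interior-point method of Skajaa and Ye reaches $\varepsilon$-accuracy in $O(\sqrt\nu\log\varepsilon^{-1})$ iterations with any fixed positive number of corrector steps per iteration. We ask what happens when this number is zero. For primal-dual affine scaling in linear programming, it is classical that polynomially short steps make correction unnecessary. We show that this is false for the Skajaa–Ye predictor. On an explicit family of linear programs with $n$ variables, started exactly on the central path, a fixed step size keeps the iterates interior only if it is at most $\varepsilon^{1/6}=2^{-\Omega(n)}$. Conversely, $O(\nu^4\varepsilon^{-O(1)})$ predictor steps suffice for every cone and barrier. The cause of the instability is the use of the current complementarity gap in the scaling matrix.

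**Keywords:** Non-symmetric conic optimization, Homogeneous self-dual model, Affine scaling, Iteration complexity

**Mathematics Subject Classification:** 90C25, 90C51, 90C05

## 1 Introduction

The algorithm of Skajaa and Ye [13] solves the pair of problems

$$\text{(P):}\ \min\{c^\top x: Ax=b,\ x\in K\},\qquad \text{(D):}\ \max\{b^\top y: A^\top y+s=c,\ s\in K^*\},$$

where $K\subset\mathbb R^n$ is a proper cone and $A$ has full row rank. It uses a barrier for $K$ alone, and it underlies the solvers alfonso [10] and Hypatia [2]. An iteration consists of one predictor step of fixed size and $r_c$ corrector steps. In their corrected analysis, Papp and Yıldız [9] point out that every fixed $r_c>0$ gives the complexity $O(\sqrt\nu\log\varepsilon^{-1})$. In this note, we study the remaining case $r_c=0$.

There is reason to expect that shorter steps can replace the corrector at polynomial cost. The predictor is tangent to the central path. Monteiro, Adler, and Resende [5] proved that primal-dual affine scaling, started near the central path, solves linear programs in $O(nL^2)$ iterations without any centering. Renegar and Sondjaja [12] gave a polynomial affine-scaling variant for hyperbolicity cones.

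The negative results we know of have other causes. The long affine-scaling trajectories of Megiddo and Shub [4] start close to the boundary. The failures in [6, 7] concern the limits of affine-scaling iterates in semidefinite programming. The lower bounds in [1, 3] come from central paths that are hard to follow even with correctors.

We prove that the worst-case complexity for $r_c=0$ is polynomial in $\nu$ and $1/\varepsilon$, but not in $\nu$ and $\log(1/\varepsilon)$. The lower bound holds for linear programs with the usual all-ones initial point. On our instances, one corrector step per iteration gives $O(n^{3/2})$ iterations, whereas $2^{\Omega(n)}$ are needed without it. The reason is that the complementarity gap deviates slightly from its geometric schedule, and this deviation re-enters the next step through the scaling matrix. We design a central path along which it is amplified again and again. (With the modified scaling of [17], the gap follows its schedule exactly. We make no claim about that method.)

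Section 2 collects background material. In Section 3, we state and prove our results. Appendix A contains the proof of an auxiliary lemma, and Appendix B treats long steps.

## 2 Preliminaries

We follow the notation of [9]. The gradient and Hessian of a barrier $F$ are $g$ and $H$, and its local norms are $\|u\|_x:=\|H(x)^{1/2}u\|$ and $\|v\|_x^*:=\|H(x)^{-1/2}v\|$. The interior of $K$ is $K^\circ$. The symbols $O$, $\Omega$, $\Theta$, and $\asymp$ hide absolute constants only.

### 2.1 Barriers

**Lemma 1** (see Sections 2.2, 2.3, and 3.3 in [11]). *Let $F$ be a logarithmically homogeneous self-concordant barrier for $K$ with parameter $\nu$, and let $x,x'\in K^\circ$.*

*i. $H(x)x=-g(x)$ and $\|x\|_x^2=(\|g(x)\|_x^*)^2=-\langle g(x),x\rangle=\nu$.*

*ii. If $\|u\|_x<1$, then $x+u\in K^\circ$. If $\|v\|_x^*<1$, then $v-g(x)\in(K^*)^\circ$.*

*iii. If $\|u\|_x\le1/2$, then $\|\cdot\|^*_{x+u}\le2\|\cdot\|_x^*$, and*
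$$\|g(x+u)-g(x)-H(x)u\|_x^*\le2\|u\|_x^2,\qquad |F(x+u)-F(x)|\le2\sqrt\nu\,\|u\|_x.$$

*iv. $-\langle g(x),x'\rangle\ge\nu\exp\big((F(x)-F(x'))/\nu\big)$.*

The displayed bounds follow by integration along the segment from $x$ to $x+u$. For (iv), put $\lambda:=-\langle g(x),x'\rangle/\nu$ and note that $F(x'/\lambda)\ge F(x)$ by convexity.

### 2.2 Products of Exponentials

The next lemma bounds a product of operators that nearly commute. Its proof, in Appendix A, uses the point-removal argument of Young [16].

**Lemma 2.** *Let $P_1,\dots,P_N$ be operators on a finite-dimensional normed space, and put $P_I:=\sum_{l\in I}P_l$ for intervals $I$. Suppose that $\|P_I\|\le B$ for all $I$, and that*
$$\|P_IP_{I'}-P_{I'}P_I\|\le B\,(\alpha|I\cup I'|)^2$$
*for adjacent $I,I'$. If $16Be^{3B}(\alpha N)^2\le1$, then $\|e^{P_{l'}}\cdots e^{P_{l+1}}e^{P_l}\|\le2e^B$ for all $l\le l'$.*

## 3 The Algorithm Without Correction

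Let $\bar x:=(x;\tau)$, $\bar s:=(s;\kappa)$, $z:=(\bar x;y;\bar s)$, $\bar K:=K\times\mathbb R_+$, and $\mathcal F:=\{z:\bar x\in\bar K,\ \bar s\in\bar K^*\}$. The barrier $\bar F(\bar x):=F(x)-\log\tau$ has parameter $\bar\nu:=\nu+1$, gradient $\bar g$, and Hessian $\bar H$. The residual and the complementarity gap are

$$r(z):=\big(Ax-b\tau;\ -A^\top y+c\tau-s;\ b^\top y-c^\top x-\kappa\big),\qquad \mu(z):=\langle\bar x,\bar s\rangle/\bar\nu.$$

The neighborhood $\mathcal N(\beta)$ consists of the points $z\in\mathcal F^\circ$ with $\|\bar s+\mu(z)\bar g(\bar x)\|^*_{\bar x}\le\beta\mu(z)$.

We always start from a central point $z^0\in\mathcal N(0)$, and we write $\mu_0:=\mu(z^0)$. Given a step size $\alpha$, an iteration solves

$$r(\Delta_z)=-r(z^k),\qquad \Delta_{\bar s}+\hat\mu_k\bar H(\bar x^k)\Delta_{\bar x}=-\bar s^k\tag{1}$$

and sets $z^{k+1}:=z^k+\alpha\Delta_z$. With $\hat\mu_k=\mu(z^k)$, this is Algorithm 1 of [9] with $r_c=0$. We call it the *predictor method*. A run *reaches $\varepsilon$-accuracy* in $N$ iterations if

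$$z^0,\dots,z^N\in\mathcal F^\circ,\qquad \mu(z^N)\le\varepsilon\mu_0,\qquad \|r(z^N)\|\le\varepsilon\|r(z^0)\|.$$

This definition does not require the iterates to stay near the central path.

**Theorem 3.** *For every sufficiently large integer $J$, there is a feasible and bounded linear program with $n=\Theta(J)$ variables that has the following property. Let $\varepsilon:=4^{-6J}$, and start the predictor method, with the logarithmic barrier, from $\bar x^0=\bar s^0=\mathbf 1$, $y^0=0$. If it reaches $\varepsilon$-accuracy with a step size $\alpha\le2\bar\nu^{-1/2}$, then $\alpha\le\varepsilon^{1/6}$. In particular, it takes at least $\varepsilon^{-1/6}=2^{\Omega(n)}$ iterations.*

The range $\alpha\le2\bar\nu^{-1/2}$ contains all fixed step sizes admitted in [9]. Longer steps fail at once on another linear program of the same dimension (Appendix B). Hence no choice of $\alpha$ as a function of $\nu$ and $\varepsilon$ avoids the lower bound.

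In the other direction, the rate of amplification is bounded independently of the cone.

**Theorem 4.** *There is an absolute constant $\gamma$ such that the following holds for all $K,F,A,b,c$ and $\varepsilon\in(0,1)$. If $\alpha\le\bar\nu^{-4}(\varepsilon/2)^\gamma$, then the predictor method reaches $\varepsilon$-accuracy in $\lceil\alpha^{-1}\log(2/\varepsilon)\rceil$ iterations, and these iterates lie in $\mathcal N(1/4)$.*

Our last result is a simple analogue of [5], which we include to identify the cause of the instability. A scheduled path parameter is also used by Papp and Varga [8], in a method with centering.

**Proposition 5.** *Let $\hat\mu_k:=(1-\alpha)^{k+1}\mu_0$ and $\alpha:=(200\,\bar\nu^2\log(2/\varepsilon))^{-1}$. Then iteration (1) reaches $\varepsilon$-accuracy in $O(\nu^2\log^2(2/\varepsilon))$ iterations, and these iterates lie in $\mathcal N(1/4)$.*

### 3.1 Prediction

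In this section, we derive an exact equation for the deviation of the gap from its schedule. Let $0<\alpha<1$ and $t_k:=\bar\nu\mu_0(1-\alpha)^k$. Define

$$X^k:=\bar x^k/t_k,\qquad S^k:=\bar s^k/t_k,\qquad h^k:=-\bar g(\bar x^k)/\bar\nu,\qquad D^k:=S^k-h^k,$$
$$w_k:=\langle X^k,S^k\rangle,\qquad m_k:=t_kw_k,\qquad \hat m_k:=\bar\nu\hat\mu_k/t_{k+1},\qquad \delta_k:=1-1/\hat m_k.$$

Thus $D^0=0$, $\langle\bar x^k,h^k\rangle=1$, and $\mu(z^k)=m_k(1-\alpha)^k\mu_0$. From now on, $\Delta$ denotes the forward difference in $k$, and $\|\cdot\|_k$ and $\|\cdot\|_k^*$ are the local norms at $\bar x^k$. We omit $k$ when it is clear.

Put $\zeta(\bar x):=(\tau,-c^\top x)\in\mathbb R^2$ and $\zeta^k:=\zeta(X^k)$. Let $[\zeta,\zeta']:=\zeta_1\zeta_2'-\zeta_2\zeta_1'$. If $r(z)=0$ and $\xi=(x';\tau')$ satisfies $Ax'=b\tau'$, then $\langle\xi,\bar s\rangle=\tau c^\top x'-\tau'c^\top x$. Since $r(z^k/t_k)$ does not depend on $k$, we obtain

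$$\langle\xi,S^k-S^l\rangle=[\zeta(\xi),\zeta^k-\zeta^l]\tag{2}$$

for all such $\xi$. Every difference $X^i-X^{i'}$ is such a $\xi$. In particular,

$$\langle X^k-X^l,S^k-S^l\rangle=0.\tag{3}$$

Finally, define the discretization errors and two running sums:

$$e^k:=\Delta h^k+\bar H(\bar x^k)\Delta\bar x^k/\bar\nu,\qquad E^k:=\sum_{l<k}e^l,\qquad V^k:=\sum_{l<k}\delta_l\Delta\zeta^l.$$

**Lemma 6.** *As long as the primal iterates are interior and $\hat\mu_k>0$, one has*

$$\Delta S=-\hat m\,\bar H\Delta\bar x/\bar\nu,\qquad \|\Delta\bar x\|_k\le\alpha\sqrt{\bar\nu},\qquad \Delta D=\delta\,\Delta S-e.\tag{4}$$

*If $\alpha\sqrt{\bar\nu}\le1/2$, then $\|e^k\|_k^*\le2\alpha^2$. For the predictor method,*

$$m_k\delta_k=t_k\sum_{l<k}\delta_l\langle X^k,\Delta S^l\rangle-\langle\bar x^k,E^k\rangle+\alpha.\tag{5}$$

*Proof.* The first identity restates (1). Substituting it and $t_{k+1}\Delta X=\Delta\bar x+\alpha\bar x$ into $\langle\Delta X,\Delta S\rangle=0$ gives
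$$\|\Delta\bar x\|_k^2=-\alpha\langle\bar x,\bar H\Delta\bar x\rangle\le\alpha\sqrt{\bar\nu}\,\|\Delta\bar x\|_k.$$
The third identity follows from $\Delta h=\Delta S/\hat m+e$, and the bound on $e^k$ follows from Lemma 1(iii). For the predictor method, $\hat m=m/(1-\alpha)$. Hence $m\delta=m-1+\alpha=\langle\bar x,D\rangle+\alpha$, which is (5). ∎

### 3.2 Instability

In this section, we prove Theorem 3. Let $a:=16$, let $M$ be a large integer, and let $J\ge e^M$ and $U:=Ma^{2J}$. Consider the problem

$$\max\ C\quad\text{s.t.}\quad R-a^iC+a^{2i}Q\ge0\ \ (i=0,\dots,J),\qquad 1-Q\ge0,\qquad 1-R/U\ge0.\tag{6}$$

It is feasible, and it is bounded because $C\le R+Q$. We label the constraints $0,\dots,J,Q,R$, and we give $\tau$ the label $T$. As in [3], we shape the central path by repeating constraints. The multiplicities are

$$n_0=M,\qquad n_i=M\lceil2^{-i}J\rceil\ \ (1\le i\le J),\qquad n_Q=M^2J,\qquad n_R=n_T=1.$$

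To write (6) in the form (P), let $x$ be the vector of all slacks, let $Ax=b$ describe their three-dimensional affine range, and express $c^\top x=-C$ linearly through the slacks $0,1,2$. The solutions of $Ax=b\tau$ are then the vectors

$$X_i=R-a^iC+a^{2i}Q,\qquad X_Q=T-Q,\qquad X_R=T-R/U,\qquad X_T=T,\tag{7}$$

and $\zeta(X)=(T,C)$.

Put $\lambda_i:=n_i/\bar\nu$ and $\omega:=M^{-1/2}$. Let $\bar x^0$ be the vector (7) with parameters $(R,C,Q,T)=(1+\lambda_0,2,1,2)$. Let $y^0=0$, $\mu_0=2/\bar\nu$, and $\bar s^0=-\mu_0\bar g(\bar x^0)$, so that $t_0=2$. We rescale this point to the all-ones point at the end. Every $X^k$ has the form (7), and $R,C,Q,T$ will denote its parameters.

**Basic relations.** Copies of a constraint have equal primal and dual values at every iteration. We write $x_i=tX_i$ for the common primal value, and $S_i,h_i,D_i,e_i$ for sums over the copies. With $u_i:=\Delta x_i/x_i$, Lemma 6 becomes

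$$h_i=\frac{\lambda_i}{x_i},\qquad \Delta S_i=-\hat mh_iu_i,\qquad e_i=\frac{h_iu_i^2}{1+u_i}\ge0,\qquad \sum_i\lambda_iu_i^2\le\alpha^2.\tag{8}$$

We have $\sum_{i\ne Q}\lambda_i=O(\omega^2)$ and $\alpha\le2\bar\nu^{-1/2}=O(\omega^2)$. Therefore

$$|u_i|\le\alpha/\sqrt{\lambda_i}\le2\omega\ \ (0\le i\le J),\qquad u_Q=O(\alpha),\qquad \sum_{i\ne Q}\lambda_i|u_i|=O(\omega\alpha).\tag{9}$$

Applying (2) to all vectors of the form (7) shows that the four quantities

$$\sum_{i=0}^JS_i-\frac{S_R}U-1,\qquad \sum_{i=0}^Ja^iS_i-T,\qquad \sum_{i=0}^Ja^{2i}S_i-S_Q,\qquad S_Q+S_R+S_T-C\tag{10}$$

do not depend on $k$. They are $O(\omega^2)$, as one sees at $k=0$, where $S=h$ and $x_i=(a^i-1)^2+\lambda_0$. Expanding $\langle X,S\rangle$ with (7) and (10) gives

$$w=R+O(\omega^2)\,(|R|+|C|+|Q|+|T|).\tag{11}$$

**Stages.** Let $k_j$ be the first $k$ with $(1-\alpha)^k\le a^{-3j}$. For $0\le j<J$, *stage $j$* consists of the $O(1/\alpha)$ steps from $k_j$ to $k_{j+1}$. Since $r(z^k)=(1-\alpha)^kr(z^0)$ and $r(z^0)\ne0$, the hypothesis of Theorem 3 implies $z^0,\dots,z^{k_J}\in\mathcal F^\circ$. We assume this throughout.

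To pass to the *units of stage $j$*, we divide

- $T$, $Q$, $X_Q$, $X_R$, and $X_T$ by $a^j$;
- $C$, $U$, and the components of $S,h,D,e$ with labels $Q,R,T$ by $a^{2j}$;
- $R$, $w$, $1/t$, and $X_0,\dots,X_J$ by $a^{3j}$.

The components of $V=(V_T,V_C)$ are scaled like $T$ and $C$. All relations above remain valid, with $a^i$ replaced by $v_i:=a^{i-j}$. In particular, $X_i=f(v_i)$ for the polynomial $f(v):=R-Cv+Qv^2$. In these units, $U\ge M$, and $1/t$ runs from $1/2$ to $a^3/2$, up to $O(\alpha)$.

Let $\theta:=a/(a+1)$. We compare the iterates with the model path

$$R^*:=\min\{1/t,\,a^3/2\},\quad C^*:=\operatorname{median}\{1,\,R^*/\theta,\,a^2\},\quad T^*:=\frac{C^*+a}{a+1},\quad Q^*:=T^*-\frac{R^*}{C^*}.$$

In the three cases of the median, the roots of the model polynomial $f^*$ are
$$\Big\{1,\ \frac{R^*}{1-R^*}\Big\},\qquad\{1,\ a\},\qquad\Big\{\frac{aR^*}{a^3-R^*},\ a\Big\}.$$
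They always lie in $[1,a]$. The model is Lipschitz in $1/t$, and its end point $(a^3/2,a^2,a/2,a)$ is the starting point of the next stage after the change of units. Whenever $(R,C,Q,T)$ is within a small absolute distance of the model and $M$ is large, it follows that

$$X_Q,X_R,X_T\asymp1,\qquad X_j,X_{j+1}=O(1),\qquad X_i\asymp1+v_i^2\ \ \text{for all other }i.\tag{12}$$

We call $k\le k_J$ *regular* if $|\delta_l|\le\sqrt\omega$ for all $l<k$. The symbol $o(\cdot)$ refers to $M\to\infty$, uniformly in $J,\alpha,j,k$. The next three lemmas describe the regular iterates, their increments, and their errors.

**Lemma 7.** *Let $k\in[k_j,k_{j+1}]$ be regular. In the units of stage $j$,*
$$(R,C,Q,T)=(R^*,C^*,Q^*,T^*)+o(1),\qquad m=1+o(1),\qquad S_j+S_{j+1}=1+o(1).$$
*In particular, (12) holds.*

*Proof.* We use induction on $k$; the case $k=0$ is immediate. By (9), the step from $k-1$ to $k$ changes $X_Q$, and the values of $f$ at three consecutive nodes $v_i\asymp1$, by $O(\omega)$. Hence it changes $(R,C,Q,T)$ by $O(\omega)$, and (12) holds at $k$. Also, $m_{k-1}=(1-\alpha)/(1-\delta_{k-1})$, so (11) gives $m_k=1+O(\sqrt\omega)$ and $R=1/t+O(\sqrt\omega)$. We derive the lemma from these facts and (12) alone, so the errors do not accumulate in the induction.

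In the original units, $x_Q\asymp a^{-2j'}$ during stage $j'$. Thus (4), (8), and (9) give
$$|x_Q^kD_Q^k|\le\sum_{l<k}\frac{x_Q^k}{x_Q^l}\,O(\alpha\sqrt\omega+\alpha^2)=O(\sqrt\omega).$$
It follows that $X_QS_Q=R+O(\sqrt\omega)$, and hence $\sum_{i\ne Q}X_iS_i=O(\sqrt\omega)$. All terms of this sum are positive. By (12), the labels other than $j,j+1,Q$ therefore contribute $O(\sqrt\omega)$ to (10). Up to errors $O(\sqrt\omega)$, we obtain
$$S_j=\frac{a^2-C}{a^2-1},\qquad S_{j+1}=\frac{C-1}{a^2-1},\qquad S_Q=C\in[1,a^2],\qquad T=\frac{C+a}{a+1},\qquad X_Q=\frac RC.$$
Moreover, (7) gives the exact identity

$$X_{j+1}-X_j=(a^2-1)\Big(T-\frac C{a+1}-X_Q\Big).\tag{13}$$

Its right-hand side is $(a^2-1)(\theta-R/C)+O(\sqrt\omega)$. Since $X_jS_j$ and $X_{j+1}S_{j+1}$ are $O(\sqrt\omega)$, we conclude that
$$(C-R/\theta)(C-1)\le O(\sqrt\omega),\qquad (C-R/\theta)(C-a^2)\le O(\sqrt\omega).$$
Hence $C=C^*+O(\omega^{1/4})$, and the claims for $T$ and $Q=T-X_Q$ follow. ∎

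**Lemma 8.** *Let $k\in[k_j,k_{j+1})$ be regular, and put $\phi_j:=(1-a^{-j})(1-a^{-j-1})$. In the units of stage $j$, one has $\Delta C=O(\alpha)$. Up to errors $o(\alpha)$,*

$$\Delta S_Q=\Delta C,\qquad \Delta T=\frac{\Delta C}{a+1},\qquad \Delta S_{j+1}=-\Delta S_j=\frac{\Delta C}{a^2-1},\tag{14}$$

$$\frac\theta R\,\Delta C=\frac{\Delta C}C,\qquad \frac{X_0}R\,\Delta C=\phi_j\Delta C.\tag{15}$$

*Proof.* By (8) and (9), $\Delta S_Q=O(\alpha)$ and $\sum_{i\ne Q}X_i|\Delta S_i|=o(\alpha)$. Taking differences in (10) and using (12) gives (14), and hence $\Delta C=O(\alpha)$. It also follows that $(X_j+X_{j+1})|\Delta C|=o(\alpha)$.

The polynomial $f(v)-R(1-v)(1-v/a)$ takes the values $0,X_j,X_{j+1}$ at $0,1,a$, so its coefficients are $O(X_j+X_{j+1})$. Its linear coefficient is $R/\theta-C$, and its value at $v_0=a^{-j}$ is $X_0-R\phi_j$. This proves (15). ∎

Constraint $0$ has a small multiplicity so that its error dominates all the others. Let $\sigma_k:=\sum_{l<\min\{k,k_1\}}e_0^l$ and $\sigma:=\sigma_{k_1}$.

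**Lemma 9.** *The index $k_1$ is regular, and $\Omega(\alpha\log J)\le\sigma\le O(\omega)$. For every regular $k\in[k_j,k_{j+1}]$,*

$$m\delta=t\,(TV_C-CV_T)-x_0\sigma_k+o(2^j\sigma).\tag{16}$$

*Proof.* Consider a step $l<k$ in stage $j'\le j$. If $i\notin\{j',j'+1\}$, then (12) gives $x_i^k=O(x_i^{l+1})$ in the original units. Since $e_i^l=\lambda_i(u_i^l)^2/x_i^{l+1}$, these labels together contribute $O(\alpha^2)$ to $\langle\bar x^k,e^l\rangle$. If $i\in\{j',j'+1\}$, then $x_i^k=O(1)$ and
$$e_i^l=O(|u_i^l|\,|\Delta S_i^l|)=O(\alpha^2/\sqrt{\lambda_i})=O(\alpha\omega).$$
In particular, $\sigma_k=O(\omega)$. For $1\le i\le J$, we have $\lambda_i=\Omega(2^{-i}\omega^2)$. Summing over $l$, and applying (2) with $\xi=X^k$ in (5), we obtain

$$m\delta=t\,(TV_C-CV_T)-x_0\sigma_k+O(2^j\alpha/\omega).\tag{17}$$

At regular indices of stage $0$, we therefore have $\delta=O(\|V\|+\omega)$ and $\|\Delta V\|=O(\alpha|\delta|)$. Gronwall's inequality gives $\delta=O(\omega)$. By induction, $k_1$ is regular.

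Next we bound $\sigma$ from below. Throughout stage $0$, (4) gives $D_0,D_1=o(1)$, so $h_0+h_1=1+o(1)$. Consider a step with $J^{-1/2}\le h_0\le1/2$. Since $\lambda_0\le\omega^2/J$, we have $\sqrt{\lambda_i}/h_i=O(\omega)$ for $i=0,1$. For these $i$, it follows that
$$x_i=\lambda_i/h_i=o(1),\qquad |\Delta x_i|=\lambda_i|u_i|/h_i=o(\alpha),$$
and so $\Delta X_i=o(\alpha)$. Now (13) and (14) give $\Delta X_Q=o(\alpha)$, that is, $u_Q=-\alpha+o(\alpha)$. Therefore $\Delta S_Q\ge\Omega(\alpha)$, and (14) yields $h_0u_0\ge\Omega(\alpha)$. So $h_0$ decreases in this step, and
$$e_0^k\ge\Omega(\alpha)\,u_0^k\ge\Omega(\alpha)\log(h_0^k/h_0^{k+1}).$$
The quantity $h_0$ starts at $1$ and changes by a factor $1+O(\omega)$ per step. At $k_1$, it is $O(\lambda_0)<J^{-1/2}$, because $f^*(1)\asymp1$ there. Thus it crosses the whole interval $[J^{-1/2},1/2]$, and $\sigma\ge\Omega(\alpha\log J)$.

Finally, $\log J\ge\omega^{-2}$ gives $\alpha/\omega=o(\sigma)$, so (17) implies (16). ∎

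We can now compute the effect of one stage. Put $\Lambda:=(V_C-(a+1)V_T)/a$. At iteration $k_j$ and in the units of stage $j$, define
$$p_j:=V_C/C+\sigma,\qquad q_j:=\Lambda-\phi_j\sigma,\qquad B_j:=\|V\|+2^j\sigma.$$

**Proposition 10.** *Suppose that $j<J$, that $k_j$ is regular, and that $B_j\le\omega^{3/4}$. Then $k_{j+1}$ is regular, $\delta=O(B_j)$ throughout stage $j$, and*

$$\begin{aligned}p_{j+1}&=p_j+(2\log a)\,q_j+o(B_j),\\ q_{j+1}&=q_j/a-(1-1/a)\,(p_{j+1}-a^{-2j-2}\sigma)+o(B_j).\end{aligned}\tag{18}$$

*Proof.* By (16), Lemma 8, and Gronwall's inequality, $\delta$ and $V$ are $O(B_j)$ at all regular indices of the stage. Hence regularity persists until $k_{j+1}$. By (14), $\Lambda$ varies by only $o(B_j)$ during the stage.

Lemma 7 gives $TV_C-CV_T=\theta(V_C+C\Lambda)+o(B_j)$. We multiply (16) by $\Delta C$ and apply (15). Since $\phi_0=0$, and $\sigma_k=\sigma$ when $j\ge1$, the result is
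$$\delta\,\Delta C=(V_C/C+q_j)\,\Delta C+o(\alpha B_j).$$
Consequently,
$$\Delta\Big(\frac{V_C}C\Big)=\Big(\delta-\frac{V_C}C\Big)\frac{\Delta C}{C+\Delta C}=q_j\,\Delta\log C+o(\alpha B_j).$$
During the stage, $C$ moves from $1+o(1)$ to $a^2+o(1)$. Summation gives the first equation.

At the end of the stage, $V_C=a^2(p_{j+1}-\sigma)+o(B_j)$ and $(a+1)V_T=V_C-a\Lambda$. The change of units divides $V_C$ by $a^2$ and $V_T$ by $a$. It therefore replaces $\Lambda$ with
$$\Lambda/a-(1-1/a)(p_{j+1}-\sigma)+o(B_j).$$
The second equation now follows from $\phi_{j+1}-\phi_j/a=(1-1/a)(1-a^{-2j-2})$. ∎

For $a=16$, the linear part of (18) has an eigenvalue close to $-4.12$. It remains to show that the resulting oscillation drives a dual variable below zero.

*Proof of Theorem 3.* Fix $M$ sufficiently large. We show by induction on $j=1,\dots,J$ that $k_j$ is regular and that

$$0.91\le-q_j/p_j\le0.95,\qquad (-1)^{j-1}p_j\ge4^{j-1}\sigma/2,\qquad p_j=O(\omega).\tag{19}$$

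We have $p_0=B_0=\sigma$ and $q_0=0$. Thus (18) gives $p_1=\sigma+o(\sigma)$ and $q_1=-\frac{15}{16}\cdot\frac{255}{256}\,\sigma+o(\sigma)$, which settles $j=1$.

Assume (19) up to some $j<J$. Then $B_j=O(|p_j|)=O(\omega)$, so Proposition 10 applies. Since $2\log16=5.545\ldots$, the first equation of (18) gives $-p_{j+1}/p_j\in[4,4.3]$. Hence $q_j/p_{j+1}\in[0,0.24]$, and the second equation gives $-q_{j+1}/p_{j+1}\in[0.92,0.94]$. This proves the first two claims for $j+1$.

For the third claim, it suffices to prove $p_{j+1}=O(\omega^2)$ for even $j$, because $|p_{j+1}|\le4.3|p_j|$ then covers odd $j$. So let $j\ge2$ be even. At iteration $k_{j+1}$, (4) and (8) give $D_j\le\sum_l\delta_l\Delta S_j^l$. In each stage $j'<j-1$, we have $\Delta S_j=o(\alpha)$, so that stage contributes $o(B_{j'})$. The contributions of stages $j-1$ and $j$ follow from (14) and $\Delta V_C=\delta\Delta C$. Since $\sum_{j'\le j}B_{j'}=O(|p_j|)$, we obtain
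$$D_j\le-\frac{a^2(p_{j+1}-p_j)-(p_j-p_{j-1})}{a^2-1}+o(|p_j|)\le-\frac{p_{j+1}}2.$$
The last step uses $p_{j-1},p_{j+1}>0>p_j$. At the same iteration, Lemma 7 gives $x_j\asymp1$, so $h_j=O(\omega^2)$. The assumption $S_j=h_j+D_j>0$ now forces $p_{j+1}=O(\omega^2)$. This completes the induction.

Apply the last bound to the largest odd index not exceeding $J$. With (19) and $\sigma\ge\alpha$, it gives $4^{J-2}\alpha/2\le O(\omega^2)$. Hence $\alpha\le4^{-J}=\varepsilon^{1/6}$, and the number of iterations is at least $k_J\ge1/\alpha$. Since $M$ is fixed, $n=\Theta(J)$.

It remains to normalize the initial point. Let $\Xi:=\operatorname{diag}(x^0)$, and replace $(A,b,c)$ with $(A\Xi,\ \tau^0b,\ \tau^0\Xi c/\mu_0)$. The map
$$(x,\tau,y,s,\kappa)\mapsto(\Xi^{-1}x,\ \tau/\tau^0,\ y/\mu_0,\ \Xi s/\mu_0,\ \tau^0\kappa/\mu_0)$$
carries the iterates of the predictor method to those for the new data. It preserves $\mathcal F^\circ$, and it sends $z^0$ to the all-ones point. ∎

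### 3.3 Complexity

In this section, we return to general cones and prove Proposition 5 and Theorem 4. Let $L:=\log(2/\varepsilon)$, $N:=\lceil L/\alpha\rceil\le2L/\alpha$, and $d_k:=\bar\nu\|D^k\|_k^*$. The first lemma is a conic form of the near-monotonicity of the central path, which is familiar from linear programming [15].

**Lemma 11.** *Suppose that $\alpha\sqrt{\bar\nu}\le1/2$ and that $d_l\le1/10$ for all $l\le k$. Then, for $l,l'\le k$, one has $|m_l-1|\le d_l/\sqrt{\bar\nu}$, $z^l\in\mathcal N(1/4)$, and*

$$0\le\langle X^{l'},S^l\rangle\le w_l+w_{l'},\qquad \|\bar x^{l'}\|_l\le\rho,\qquad \|\cdot\|_{l'}^*\le\rho\,\|\cdot\|_l^*,\tag{20}$$

*where $\rho:=\frac54\bar\nu(1+t_{l'}/t_l)$. Furthermore,*

$$d_{k+1}\le5\bar\nu^2\sum_{l\le k}\big(\hat m_l|\delta_l|\,\alpha\bar\nu^{-1/2}+2\alpha^2\big).\tag{21}$$

*Proof.* The first claim follows from $m-1=\langle\bar x,D\rangle$. By Lemma 1(ii), the open $\|\cdot\|_l^*$-ball of radius $0.9$ around $\bar\nu S^l$ lies in $(\bar K^*)^\circ$. Also, $\bar s+\mu\bar g=t(D-(m-1)h)$ has dual norm at most $2d_l\mu/m\le\mu/4$. Hence $z^l\in\mathcal N(1/4)$, and (3) gives the first part of (20).

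The inclusion of the ball implies $0.9\|\xi\|_l\le\bar\nu\langle\xi,S^l\rangle$ for all $\xi\in\bar K$. Apply this to $\bar x^{l'}\pm u$, where $\|u\|_{l'}\le1$, and add the two inequalities:
$$\|\bar x^{l'}+u\|_l+\|\bar x^{l'}-u\|_l\le\tfrac{2}{0.9}\,\bar\nu\,t_{l'}(w_l+w_{l'})\le2\rho.$$
Thus $\|\bar x^{l'}\|_l\le\rho$ and $\|u\|_l\le\rho$, which proves (20). Together with Lemma 1(iii), this gives $\|\cdot\|_{k+1}^*\le5\bar\nu\|\cdot\|_l^*$. Summing the last identity in (4) yields (21). ∎

If $d_k\le1/10$ for all $k\le N$, then the run reaches $\varepsilon$-accuracy, because $(1-\alpha)^N\le\varepsilon/2$ and $m_N\le1.1$.

*Proof of Proposition 5.* Here $\delta_l=0$ for all $l$. By induction, (21) gives $d_{k+1}\le10\bar\nu^2\alpha^2N\le1/10$ for all $k<N$. ∎

For the predictor method, we must control the solution of (5). Bounding its terms one step at a time would make the exponent $\gamma$ depend on $\nu$. We use instead that the planar curve $(\zeta^k)$ spans only small areas. In the rest of this section, $\alpha\le\bar\nu^{-4}(\varepsilon/2)^\gamma$, and we assume as an induction hypothesis that $k<N$ and

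$$d_l\le\tfrac1{10}\bar\nu^{-1/2}\qquad\text{for all }l\le k.\tag{22}$$

Then $m_l-1$ and $\delta_l$ are $O(1/\bar\nu)$, and Lemma 6 gives

$$\|\Delta X^l\|_l=O(\alpha\sqrt{\bar\nu}/t_l),\qquad \|\Delta S^l\|_l^*=O(\alpha/\sqrt{\bar\nu}),\qquad \|\Delta D^l\|_l^*=O(\alpha\bar\nu^{-3/2}).\tag{23}$$

**Lemma 12.** *Assume (22).*

*i. For $k'\le k$, let $\mathcal B_{k'}$ be the symmetric convex hull of the vectors $\zeta^l-\zeta^{l'}$ with $l,l'\le k'$ and the vectors $\Delta\zeta^l/(\alpha\sqrt{\bar\nu})$ with $l<k'$. Then $[\eta,\eta']=O(1/t_{k'})$ for all $\eta,\eta'\in\mathcal B_{k'}$.*

*ii. If $i,i',l,l'\le k$ lie in an interval of length $\ell\le1/\alpha$, then*
$$[\zeta^i-\zeta^{i'},\ \zeta^l-\zeta^{l'}]=O\big((\alpha\ell)^2/t_l\big).$$

*Proof.* By (2), each bracket is the inner product of a primal difference and a dual difference.

For (i), it suffices to consider the generators. For two generators of the first kind, use the first part of (20). For a mixed pair, Lemma 1(ii) gives
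$$|\langle\Delta X^l,S^{l'}\rangle|\le\|\Delta X^l\|_l\,\langle\bar x^l,S^{l'}\rangle=O(\alpha\sqrt{\bar\nu}/t_{k'}).$$
For two generators of the second kind, we may assume $l\le l'$. Then (20) and (23) give $\langle\Delta X^{l'},\Delta S^l\rangle=O(\alpha^2\bar\nu/t_{k'})$.

For (ii), call a quantity *small* if it is $O((\alpha\ell)^2/t_l)$. For any two steps in the interval, (20) and (23) give $\langle\Delta X^i,\Delta D^l\rangle=O(\alpha^2/t_l)$. Thus $\langle X^i-X^{i'},D^l-D^{l'}\rangle$ is small, and it remains to show that $\langle X^i-X^{i'},h^l-h^{l'}\rangle$ is small. By (3), we already know this when $(i,i')=(l,l')$.

Let $\pi_l:=\exp(-\bar F(\bar x^l)/\bar\nu)$. By Lemma 1(iii) and (iv), $\Delta\log\pi_l=O(\alpha)$ and
$$Z_{il}:=\langle X^i,h^l\rangle-\frac{\pi_i}{t_i\pi_l}\ge0.$$
On the other hand,
$$Z_{il}+Z_{li}=\Big(\frac{\pi_i}{t_i}-\frac{\pi_l}{t_l}\Big)\Big(\frac1{\pi_i}-\frac1{\pi_l}\Big)-\langle X^i-X^l,h^i-h^l\rangle$$
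is small. Hence every $Z_{il}$ is small. Up to small terms, $\langle X^i-X^{i'},h^l-h^{l'}\rangle$ therefore equals $(\pi_i/t_i-\pi_{i'}/t_{i'})(1/\pi_l-1/\pi_{l'})$, which is small as well. ∎

*Proof of Theorem 4.* Let $Y_l:=\sum_{i<l}\delta_i\langle X^l,\Delta S^i\rangle$. By (20) and Lemma 6, $\langle\bar x^l,E^l\rangle=O(\bar\nu\alpha L)$. Thus (2), (3), (5), and (23) give

$$\delta_l=\frac{t_lY_l}{m_l}+O(\bar\nu\alpha L),\qquad \Delta Y_l=[\Delta\zeta^l,V^l]+O(\alpha|\delta_l|/t_l),\qquad \Delta V^l=\delta_l\Delta\zeta^l.\tag{24}$$

Divide the first $k$ steps into $O(L)$ windows of at most $\lambda/\alpha$ steps, where $\lambda$ is a small absolute constant. Consider a window that ends at $k'$, and let $\bar t$ be the value of $t$ at its start. Let $|\cdot|$ be the norm with unit ball $\mathcal B_{k'}$ on the span of that set. This span contains $V^l$ for $l\le k'$. Define
$$W^l:=\big(\sqrt{\bar t\,t_l}\;Y_l,\ V^l\big),\qquad \eta^l:=\sqrt{t_l/\bar t}\;\Delta\zeta^l,\qquad P(\eta)(Y,V):=\big(\bar t\,[\eta,V],\ Y\eta\big),$$
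and use the norm $\|(Y,V)\|:=|Y|+|V|$.

By Lemma 12(i), $\|P(\eta)\|=O(|\eta|)$. We also have $|\eta^l|\le\alpha\sqrt{\bar\nu}$, $m_l=1+O(1/\bar\nu)$, and $\alpha^2\bar\nu\le\alpha$. Hence (24) becomes

$$\big\|W^{l+1}-e^{P(\eta^l)}W^l\big\|\le O(\alpha)\big(\|W^l\|+\bar\nu^{3/2}\alpha L\big).\tag{25}$$

We now check the hypotheses of Lemma 2. The planar identity $[\eta',V]\eta+[V,\eta]\eta'+[\eta,\eta']V=0$ shows that
$$\big(P(\eta)P(\eta')-P(\eta')P(\eta)\big)(Y,V)=\bar t\,[\eta,\eta']\,(2Y,-V).$$
Let $I$ be an interval of steps in the window. The factors $\sqrt{t_l/\bar t}$ are decreasing and at most $1$. By Abel summation, $\sum_{l\in I}\eta^l$ is therefore a nonnegative combination, of total weight at most $1$, of the vectors $\zeta^{l+1}-\zeta^{\min I}$ with $l\in I$. Lemma 12 now shows that Lemma 2 applies to the operators $P(\eta^l)$ with an absolute constant $B$, provided that $\lambda$ is small enough.

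Variation of constants in (25), followed by Gronwall's inequality, shows that $\|W^l\|+\bar\nu^{3/2}\alpha L$ grows by at most an absolute factor within a window. Passing to the next window does not increase $\|W^l\|$, because $\bar t$ decreases and $\mathcal B_{k'}$ grows. Since $W^0=0$, we conclude that
$$|\delta_l|\le e^{O(L)}\,\bar\nu^{3/2}\alpha\qquad(l\le k).$$
Now (21) gives $d_{k+1}\le e^{O(L)}\bar\nu^3\alpha\le e^{O(L)-\gamma L}/\bar\nu$. For a sufficiently large absolute $\gamma$, this proves (22) for $k+1$. The theorem follows from Lemma 11. ∎

**Remark.** We have not determined the best exponent between Theorems 3 and 4, and the threshold for $J$ in our proof is very large. Theorem 3 concerns fixed step sizes, as in Algorithm 1 of [9]. It does not cover rules that adapt the step size to the iterates.

## A Omitted Proofs

*Proof of Lemma 2.* We use the standard estimate (see [14])
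$$\|e^Pe^{P'}-e^{P+P'}\|\le\tfrac12e^{\|P\|+\|P'\|}\,\|PP'-P'P\|.$$
We claim that $\|e^{P_{I_r}}\cdots e^{P_{I_1}}\|\le(2-1/r)e^B$ for any $r$ consecutive intervals $I_1,\dots,I_r$. This is clear for $r=1$.

For $r\ge2$, some two adjacent intervals have total length at most $2N/(r-1)$. By the induction hypothesis, the products on either side of this pair have norm at most $2e^B$. Merging the pair therefore changes the whole product by at most
$$(2e^B)^2\cdot\tfrac12e^{2B}B\Big(\frac{2\alpha N}{r-1}\Big)^2\le\frac{e^B}{2(r-1)^2}\le\frac{e^B}{r(r-1)}.$$
The merged product has norm at most $(2-1/(r-1))e^B$, and the claim follows. The lemma is the case where every interval is a single index. ∎

## B Long Steps

Let $\xi:=-\frac12(\mathbf 1+\sqrt n\,\mathbf e_1)\in\mathbb R^n$, where $\mathbf e_1$ is the first unit vector, so that $\langle\xi,\mathbf 1+\xi\rangle=0$. Choose $A$ of full row rank with null space spanned by $\xi$, and set $b:=A\mathbf 1$ and $c:=\mathbf 1$. This linear program is feasible and bounded. At the all-ones point, the predictor direction is given by

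$$\Delta_x=\xi,\qquad\Delta_\tau=0,\qquad A^\top\Delta_y=\mathbf 1+\xi,\qquad\Delta_s=-\mathbf 1-\xi,\qquad\Delta_\kappa=-1.$$

After one step, the first coordinate of $x$ equals $1-\alpha(1+\sqrt n)/2$. This is negative whenever $\alpha>2(n+1)^{-1/2}=2\bar\nu^{-1/2}$.
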